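\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}
\sloppy

\title{\itshape Lower Bounds for the Special Functions Needed in the Distribution of the Sample Variance from a Gamma Parent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider finite formulas built by algebraic operations, indefinite integrations and the solution of linear differential equations of order at most $d$. For the cdf of the variance of $n$ independent gamma variables with common scale and shape $\alpha$, the least possible $d$ is shown to be $2n-2$ if $\alpha$ is not an integer and $n\ge5$, and $2$ if $\alpha$ is an integer and $n\ge3$. For each analytic piece of the density of the sample coefficient of variation it is $n-1$, provided $\alpha n$ is not an integer. For integer $\alpha$ these pieces are iterated integrals of algebraic functions, and their exact lengths are found. In particular, the density of Greenwood's statistic of $n$ spacings is piecewise elementary only for $n\le4$. All results rest on an explicit computation of the monodromy of one Fuchsian system.
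\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge2$, be independent with density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $\alpha>0$, and put
\[
N=\alpha n,\qquad Y=\sum X_i,\qquad Z=\sum X_i^2,\qquad U^2=Z/Y^2 .
\]
The sample variance satisfies $(n-1)S^2=(U^2-1/n)Y^2$, and $U$ is independent of $Y$. The angle $\Phi$ between the sample vector and the diagonal satisfies $\tan^2\Phi=nU^2-1$, so $\tan\Phi$ is a constant multiple of the sample coefficient of variation. For $\alpha=1$, $U^2$ is distributed as Greenwood's statistic, the sum of $n$ squared uniform spacings.

The law of Greenwood's statistic was found in elementary terms for two, three and four spacings by Greenwood (1946), Moran (1947) and Gardner (1952). Later work turned to numerical integration and expansions; Royen (2010) gives the history. For general $\alpha$ and $n$, Royen (2007a) represented the distributions of $Z$, $\Phi$ and $S^2$ by infinite series, and Royen (2007b, 2010) added definite integrals over parabolic cylinder functions. Theorem 3.1 of Royen (2007a) is a finite formula: for integer $\alpha$ the cdf of $\tan\Phi$ is a polynomial on $[0,(n-1)^{-1/2}]$. Here we determine how far such formulas can be extended to other intervals, to other $\alpha$, and to $S^2$ and $Z$.

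The closest results known to us concern bounded parents. Osan, Chu and Yu (2026) and Osan (2026) show that polynomial parent densities give a piecewise elementary cdf of $S^2$ for $n=3$ and $n=4$. The first of these papers also proves non-elementarity for one rational parent with $n=3$, and conjectures it for a bounded parent of exponential type. We know of no earlier impossibility theorem for the gamma parent or for Greenwood's statistic.

Non-elementarity alone says little to a statistician, who would accept Bessel or hypergeometric functions. We therefore use the finer scale of Singer (1985) and Nguyen (2009). Consider towers $\bC(x)=K_0\subset\cdots\subset K_m$ of differential fields of meromorphic functions on some disc. Each step is finite algebraic, or adjoins a primitive, or adjoins all solutions of a homogeneous linear differential equation of order $\le d$ with coefficients in the preceding field. The \emph{level} $\lev g$ is the least $d\ge1$ for which $g$ lies in such a tower.

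Level 1 means Liouvillian. It covers elementary functions, error functions and incomplete gamma and beta functions. Level 2 adds Bessel, Legendre, Kummer, Gauss hypergeometric and parabolic cylinder functions with fixed parameters, composed and integrated any finite number of times. Infinite series and definite integrals depending on a parameter are not admitted operations. A cdf and its density have the same level, and algebraic changes of the variable preserve it.

The main result is theorem \ref{t:41}. It shows that for non-integer $\alpha$ no finite list of functions of finite level can express the cdf of $S^2$ for all $n$. Section \ref{s:3} treats $\Phi$, and section \ref{s:2} supplies the monodromy on which both depend. Proofs are collected in the appendix.

Several tools are borrowed. Inserting elementary symmetric functions into an integral to obtain a recursion is a device of Aomoto (1987). Forrester and Rains (2012) treat a Fuchsian system of this kind, with its connection matrix, for Selberg integrals. Monodromy as an obstruction to formulas, in particular for volumes, is the subject of Vassiliev (2002) and Khovanskii (2014). Galois groups are recognized by the methods of Katz (1990). Standard differential Galois theory is used as in van der Put and Singer (2003).

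Throughout, $f$ is the density of $U^2$, $\eps=e^{i\pi\alpha}$, $\delta=\eps-\eps^{-1}$, and
\[
I_1=(1,\infty),\qquad I_l=\Big(\frac1l,\frac1{l-1}\Big),\quad 2\le l\le n .
\]
The interval of Royen's polynomial formula corresponds to $I_n$.

\section{A differential system and its monodromy}\label{s:2}

The density $f$ is an integral over a simplex. We also need the other chambers of the hyperplane $t_1+\cdots+t_n=1$. To the binary form $P=\prod_{i=1}^n(a_i\xi+b_i\eta)$ attach the weight
\[
w_P(t)=\prod_{i=1}^n\big(a_i1_{\{t_i>0\}}+b_i1_{\{t_i<0\}}\big)|t_i|^{\alpha-1}.
\]
Let $e_j(t)$ be the elementary symmetric polynomials, with $e_{n+1}=0$. Let $f_j=f_{j,P}$ be the density of the image, under $x=\sum t_i^2$, of the measure $e_jw_P\,dt_1\cdots dt_{n-1}$ on the hyperplane. By symmetry it depends only on $P$, and it is linear in $P$. Since $e_1=1$ and $2e_2=1-x$,
\begin{equation}\label{e:f1}
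f_1=\frac{2f_2}{1-x},\qquad f=\frac{\Gamma(N)}{\Gamma(\alpha)^n}\,f_{1,\xi^n}.
\end{equation}
Write $\ff_P=(f_2,\ldots,f_n)$, and $[P]$ for the restriction of $\ff_P$ to $I_1$.

\begin{theorem}\label{t:21}
For $j=2,\ldots,n$, in the sense of distributions on $\bR$,
\begin{equation}\label{e:sys}
\frac d{dx}\big(2(1-jx)f_j-2(j+1)f_{j+1}\big)=\alpha(n-j+1)f_{j-1}-j(N+j-1)f_j .
\end{equation}
With (\ref{e:f1}) this is a Fuchsian system of rank $n-1$, regular outside $1,\frac12,\ldots,\frac1n,\infty$. The map $P\mapsto[P]$ is onto its solution space $\cV$ on $I_1$, and the kernel is spanned by $\xi^n$ and $\eta^n$. Continuation counterclockwise around all finite singularities acts by
\begin{equation}\label{e:T}
T[P(\xi,\eta)]=-\eps^n[P(\eta,\xi)] .
\end{equation}
\end{theorem}

For a solution $v$ let $v^\circ$ be the scalar function $f_1$ belonging to it. Let $M_k$ denote continuation from $I_1$ through the upper half-plane to the vicinity of $1/k$, once counterclockwise around $1/k$, and back. Put
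\[
P_k=(\xi-\eps^{-1}\eta)^k\eta^{n-k},\qquad u_k=[P_k].
\]

\begin{theorem}\label{t:22}
The solutions $u_2,\ldots,u_n$ form a basis of $\cV$, and $u_k^\circ\ne0$ for $1\le k\le n$. There are linear forms $\lambda_k$ with $M_kv=v+\lambda_k(v)u_k$. For $1\le k\le n$ and $2\le j\le n$,
\begin{equation}\label{e:g}
g_{kj}:=\lambda_k(u_j)=(-1)^{j+1}\eps^{2n-j-k}\binom{n-j}{k-j}-\binom jk\delta^{j-k},
\end{equation}
where the first term is absent for $k<j$, the second is absent for $k>j$, and $\delta^0=1$. For $2\le l\le n$ the continuation of $\ff_{\xi^n}$ from $I_l$ to $I_1$ through the upper half-plane is
\[
p_l=\sum_{j=l}^n\binom nj\eps^{j-n}u_j .
\]
Moreover $p_2=-n\eps^{1-n}u_1$, and
\begin{equation}\label{e:lp}
\lambda_k(p_l)=-\binom nk\eps^{n-k}\Big(1+(-1)^l\binom{k-1}{l-1}\Big),\qquad k\ge l .
\end{equation}
In particular $\lambda_k(p_l)\ne0$ for $k>l$.
\end{theorem}

For example, with $\alpha=1$ and $n=3$ we have $u_3^\circ=\pi$ and $u_2^\circ=\arctan\sqrt{6x-3}$, up to a common factor. The arctangent gains $\pi$ around $x=1/3$, in agreement with $g_{32}=1$.

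\section{Formulas for the angle $\Phi$}\label{s:3}

Let $\cA_0$ consist of the algebraic functions, and let $\cA_{m+1}$ consist of the finite sums $\sum a_i\int b_i\,dx$ with $a_i\in\cA_0$, $b_i\in\cA_m$. The \emph{length} of a function is the least $m$ for which it lies in $\cA_m$.

\begin{theorem}\label{t:31}
Let $\alpha$ be a positive integer and $2\le l\le n$. On $I_l$ the density $f$ has length exactly
\[
\nu_l=\lceil n/2\rceil-\lceil l/2\rceil ,
\]
and it is elementary there if and only if $\nu_l\le1$. Hence $f$ is elementary on every piece if and only if $n\le4$.
\end{theorem}

Counting from the left, elementary formulas therefore stop after three intervals for odd $n$, and after four for even $n$. For Greenwood's statistic with $n=10$ they stop at $U^2=1/6$, and fourfold integrals are needed on $(1/2,1)$. For non-integer $\alpha$ the obstruction appears on the first interval already.

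\begin{theorem}\label{t:32}
Let $\alpha\notin\bZ$ and $n\ge3$. On each $I_l$, $2\le l\le n$,
\[
\max(2,\ n/2-3)\le\lev f\le n-1 .
\]
If $\alpha n\notin\bZ$, then $\lev f=n-1$.
\end{theorem}

\section{Formulas for the sample variance and the sum of squares}\label{s:4}

For $c\in\{0,1/n\}$ put $R^2=Z-cY^2$, so that $R^2$ is $Z$ or $(n-1)S^2$. Given $(U^2-c)^{-1/2}=h$, the variable $R$ is gamma distributed with shape $N$ and rate $h$. Its density is thus $r^{N-1}L(r)/\Gamma(N)$, where
\begin{equation}\label{e:L}
L(r)=\int_0^\infty e^{-rh}\rho(h)\,dh,\qquad \rho(h)=2h^{N-3}f(c+h^{-2}).
\end{equation}
The finite singular points of $\rho$ lie among the numbers $\pm h_k$, where
\[
h_k=(1/k-c)^{-1/2},\qquad 1\le k\le n,\quad 1/k>c .
\]
They govern the exponential behaviour of $L$ at infinity. Their arithmetic leads to the following exact levels.

\begin{theorem}\label{t:41}
Let $F$ be the cdf of $S^2$.
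\begin{itemize}
\item[(a)] For integer $\alpha$, $\lev F=1$ if $n=2$, and $\lev F=2$ if $n\ge3$.
\item[(b)] For non-integer $\alpha$, $2\le\lev F\le2n-2$, and $\lev F=2n-2$ if $n\ge5$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:42}
Let $H$ be the cdf of $Z$, $n\ge2$. For integer $\alpha$, $\lev H=2$. For non-integer $\alpha$, $2\le\lev H\le2n$, and $\lev H=2n$ if $n\ge4$.
\end{theorem}

\paragraph{Remarks:}
Already for three exponential observations the cdf of $S^2$ is not Liouvillian. For ten $\chi^2_1$ observations it requires a differential equation of order 18. For non-integer $\alpha$ we obtain only the stated bounds, and not the exact level, for $S^2$ with $n=3,4$, for $Z$ with $n=2,3$, and for $\Phi$ with $n\ge4$ and $\alpha n\in\bZ$.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

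\paragraph{\it Proof of theorem \ref{t:21}.}
Let $J_j(y,z)$ be the density of the image of $e_jw_P\,dt$ on $\bR^n$ under the proper map $(y,z)=(\sum t_i,\sum t_i^2)$. As distributions, $\partial_i(t_iw_P)=\alpha w_P$. So the vector field $V=\sum_it_i(\partial_ie_j)\partial_i$ satisfies
\[
\operatorname{div}(w_PV)=\alpha(n-j+1)e_{j-1}w_P,\quad Vy=je_j,\quad Vz=2ye_j-2(j+1)e_{j+1}.
\]
Integration by parts against test functions of $(y,z)$ gives
\begin{equation}\label{e:pde}
j\,\partial_yJ_j+2\partial_z\big(yJ_j-(j+1)J_{j+1}\big)=\alpha(n-j+1)J_{j-1}.
\end{equation}
For $y>0$ we have $J_j=y^{N+j-3}f_j(z/y^2)$, and (\ref{e:sys}) follows.

Write the system as $B(x)\ff'=A(x)\ff$. The matrix $B$ is upper bidiagonal with diagonal $2(1-jx)$, so $B^{-1}$ has simple poles at $1/2,\ldots,1/n$ and is $O(1/x)$ at infinity. The matrix $A$ is constant apart from a simple pole at 1. Hence the system is Fuchsian.

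Suppose $[P]=0$. Then all $f_j$ have compact support. Their moments $\mu_{j,m}=\int x^mf_j\,dx$ satisfy $\mu_{1,m}=\mu_{1,m-1}-2\mu_{2,m-1}$ for $m\ge1$ and, for $j\ge2$,
\[
j(N+j-1+2m)\mu_{j,m}=\alpha(n-j+1)\mu_{j-1,m}+2m\big(\mu_{j,m-1}-(j+1)\mu_{j+1,m-1}\big).
\]
Subtract a multiple of $\xi^n$ from $P$ so that $\mu_{1,0}=0$. Then all moments vanish by induction, and $f_{1,P}=0$. For $k\ge1$ the non-negative function $f_{1,\xi^k\eta^{n-k}}$ has support beginning exactly at $1/k$, so $P\in\bC\eta^n$. Clearly $[\xi^n]=[\eta^n]=0$. This identifies the kernel, and surjectivity follows by counting dimensions.

Homogeneity also gives $J_j=z^{(N+j-3)/2}\psi_j(y/\sqrt z)$ for all real $y$. Here $\psi_1=2y\psi_2/(y^2-1)$, and (\ref{e:pde}) becomes
\begin{align*}
(j-y^2)\psi_j'+(j+1)y\psi_{j+1}'={}&\alpha(n-j+1)\psi_{j-1}-(N+j-3)y\psi_j\\
&+(j+1)(N+j-2)\psi_{j+1}.
\end{align*}
This system is regular for $|y|<1$, so the $\psi_j$ extend holomorphically to that disc. On $I_1$ we have $f_j(x)=x^{(N+j-3)/2}\psi_j(x^{-1/2})$. A large circuit multiplies the power by $-(-1)^j\eps^n$ and changes the sign of the argument of $\psi_j$. The substitution $t\mapsto-t$ shows that $(-1)^j\psi_j(-y)$ is the function $\psi_j$ of $P(\eta,\xi)$. This proves (\ref{e:T}). \hfill$\Box$

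\begin{lemma}\label{l:half}
Let $2\le k\le n$, $\tau=kx-1$ and $\beta=(n-k)\alpha+(k-3)/2$.
\begin{itemize}
\item[(a)] $\ff_{P_k}$ vanishes for $\tau<0$. For small $\tau>0$ it is real and equals $\tau^\beta$ times a holomorphic vector, whose value at 0 is a positive multiple of $a=\big(\binom kjk^{-j}\big)_{2\le j\le n}$.
\item[(b)] The restrictions of $\ff_{P_k}$ to $I_k,\ldots,I_1$ are continuations of one another through the upper half-plane.
\item[(c)] The image of $M_k-1$ lies in $\bC u_k$.
\end{itemize}
\end{lemma}

\paragraph{\it Proof.}
Let $k<n$. On the support of the weight use the coordinates
\[
t_i=(1+W)/k+s\theta_i\quad(i\le k),\qquad t_i=-W\omega_i\quad(i>k).
\]
Here $W,s\ge0$, $\theta$ is a unit vector with $\sum\theta_i=0$, and $\omega$ lies in the unit simplex. With $b=1+k|\omega|^2$ we have $\tau=2W+bW^2+ks^2\ge0$. Substitute $2W+bW^2=\sigma\tau$ and $ks^2=(1-\sigma)\tau$, $0<\sigma<1$. With $D=\sqrt{1+b\sigma\tau}$ we get $W=\sigma\tau/(1+D)=(D-1)/b$ and
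\begin{equation}\label{e:int}
f_{j,P_k}=C\tau^\beta\int\frac{(1+D)^{1-(n-k)\alpha}}{D}\,e_j(t)\prod_{i\le k}t_i^{\alpha-1}\,d\mu,\qquad C>0 .
\end{equation}
The finite measure $\mu$ is
\[
d\mu=\sigma^{(n-k)\alpha-1}(1-\sigma)^{(k-3)/2}\prod_{i>k}\omega_i^{\alpha-1}\,d\sigma\,d\omega\,d\theta .
\]
A negative $t_i$ is given the argument $-\pi$, because $e^{-i\pi(\alpha-1)}=-\eps^{-1}$. For $k=n$ the same formula holds with $\sigma=0$, $b=1$ and $d\mu=d\theta$.

For small $\tau$ the $t_i$, $i\le k$, are near $1/k$. The integral is then holomorphic in $\sqrt\tau$, and it is even by the symmetry $\theta\mapsto-\theta$. At $\tau=0$ we have $e_j=\binom kjk^{-j}$. This proves (a).

For $\operatorname{Im}\tau>0$ and $i\le k$, the number
\[
kt_i\tau^{-1/2}=(1-1/b)\tau^{-1/2}+b^{-1}(\tau^{-1}+b\sigma)^{1/2}+\theta_i\sqrt{k(1-\sigma)}
\]
has negative imaginary part. Define $t_i^{\alpha-1}$ by taking its argument in $(-\pi,0)$. For $\alpha>1$, (\ref{e:int}) is then holomorphic in the upper half-plane and continuous up to the positive axis, with boundary values $f_{j,P_k}$. This gives (b) for $\alpha>1$.

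The distributions $\ff_{P_k}$ and the system (\ref{e:sys}) depend holomorphically on $\alpha$ for $\operatorname{Re}\alpha>0$. So do the coordinates of $\ff_{P_k}|_{I_l}$ with respect to a fundamental matrix normalized at a point, since they can be recovered by integration against test functions. Thus (b) extends to all $\alpha>0$.

The kernel of $B(1/k)$ is $\bC a$. Near $1/k$ the system therefore reads $\tau\,d\ff/d\tau=C(\tau)\ff$, with $C$ holomorphic and $C(0)=a\ell^{\top}$ for some vector $\ell$. By (a), $\ell^{\top}a=\beta>-1$. If $\beta\notin\bZ$, the local monodromy is conjugate to $\exp(2\pi iC(0))$. It differs from the identity by rank one and has the eigenvector $\tau^\beta(a+\cdots)$ with eigenvalue $\ne1$, which gives (c).

If $\beta\in\bZ$, perturb $\ell$ so that $\ell^\top a\notin\bZ$, and pass to the limit. The monodromy depends continuously on $\ell$. So does the solution $\tau^\beta(a+\cdots)$, because the matrices $\beta+m-C(0)$, $m\ge1$, in its recursion have only the non-zero eigenvalues $m$ and $\beta+m$. \hfill$\Box$

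\paragraph{\it Proof of theorem \ref{t:22}.}
We have $\xi^n=\sum_{j=0}^n\binom nj\eps^{j-n}P_j$. With theorem \ref{t:21} this shows that $u_2,\ldots,u_n$ is a basis and that $p_2=-n\eps^{1-n}u_1$. Only the terms $j\ge l$ contribute on $I_l$, so lemma \ref{l:half}(b) gives the statement about $p_l$. The $u_k^\circ$ are non-zero by lemma \ref{l:half}(a) and, for $k=1$, because $f\not\equiv0$ on $I_2$.

Let $\tilde u_k=[(\xi-\eps\eta)^k\eta^{n-k}]$ be the complex conjugate solutions. They have the same properties with respect to the lower half-plane, and $\tilde u_1=u_1$. The binomial theorem and (\ref{e:T}) give
\begin{equation}\label{e:bin}
u_j=\sum_{k=1}^j\binom jk\delta^{j-k}\tilde u_k,\qquad
Tu_j=\sum_{k=j}^n(-1)^{j+1}\eps^{2n-j-k}\binom{n-j}{k-j}\tilde u_k .
\end{equation}
The first identity comes from an identity of forms, and on $I_2$ its term $k=1$ vanishes. Passing to $I_2$ above the axis and returning below it, we obtain $M_1u_j=u_j-j\delta^{j-1}u_1$ for $j\ge2$. This is (\ref{e:g}) for $k=1$. For $k\ge2$ the forms $\lambda_k$ exist by lemma \ref{l:half}(c).

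The product $M_1\cdots M_{k-1}$ is continuation to $I_k$ above the axis and back below it. By lemma \ref{l:half}(a,b) it sends $u_k$ to $\tilde u_k$. Since $T=M_1\cdots M_n$, telescoping gives
\begin{equation}\label{e:tel}
(T-1)v=\sum_{k=1}^n\lambda_k(v)\tilde u_k .
\end{equation}
Compare this with (\ref{e:bin}) for $v=u_j$. The terms $k=1$ agree and $\tilde u_2,\ldots,\tilde u_n$ are independent, so (\ref{e:g}) follows. Formula (\ref{e:lp}) results by summation, using $\delta+\eps^{-1}=\eps$ and $\sum_{j=l}^k(-1)^j\binom kj=(-1)^l\binom{k-1}{l-1}$. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{t:31}.}
Now $\delta=0$ and $\tilde u_k=u_k$. Hence $M_1=1$, and the monodromy is triangular on $\cV_l=\operatorname{span}(u_l,\ldots,u_n)$. Its $j$-th diagonal character is that of $\sqrt{jx-1}$ for even $j$, and trivial for odd $j$. Let $\Gamma_0$ be the group of loops on which all these characters are trivial. It acts unipotently. Functions of moderate growth fixed by $\Gamma_0$ belong to
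\[
K=\bC\big(x,\sqrt{jx-1}:\ j\text{ even},\ l\le j\le n\big).
\]
Note that $\nu=\nu_l$ is the number of odd integers in $(l,n]$.

\emph{Upper bound.} On $\cV_l$ the operator $T$ is an involution with diagonal entries $(-1)^{j+1}$. By (\ref{e:tel}) its fixed vectors are fixed by all $M_k$. They form a subspace of codimension $\nu$ for odd $n$, and $\nu+1$ for even $n$. In the latter case $\Gamma_0$ also fixes $u_n$, while $Tu_n=-u_n$. So the fixed space of $\Gamma_0$ has codimension at most $\nu$, and $\cV_l^\circ$ has a filtration with at most $\nu+1$ quotients, all trivial under $\Gamma_0$.

The lowest term of this filtration lies in $K$. Let $Q$ be the monic differential operator over $K$ with that term as kernel. Then $Q\cV_l^\circ$ has a filtration shorter by one, and variation of constants gives $f=\sum a_i\int b_i\,Qf\,dx$ with $a_i,b_i\in K$. By induction $f\in\cA_\nu$, with all algebraic functions taken from $K$. If $\nu\le1$, at most two square roots occur. Then $K$ is the function field of a line or a conic, and $f$ is elementary.

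\emph{Lower bound.} Let $\nu\ge1$, and let $k_1<\cdots<k_\nu$ be the odd integers in $(l,n]$. For odd $k$ we have $g_{kk}=0$, so $M_k^s-1=s(M_k-1)$. By (\ref{e:g}) and (\ref{e:lp}), for every $s\ge1$,
\begin{equation}\label{e:chain}
(M_{k_\nu}^s-1)\cdots(M_{k_1}^s-1)p_l^\circ=s^\nu\lambda_{k_1}(p_l)\,g_{k_2k_1}\cdots g_{k_\nu k_{\nu-1}}u_{k_\nu}^\circ\ne0 .
\end{equation}
On the other hand, by induction on $m$, an element of $\cA_m$ is annihilated by any product of $m+1$ operators $\gamma-1$, provided the loops $\gamma$ fix the algebraic functions occurring in it and avoid their singularities. Suitable powers of loops representing the $M_k$ have this property. Thus $f\notin\cA_{\nu-1}$.

\emph{Non-elementarity.} Let $\mathcal R$ be the ring generated by the algebraic functions and their primitives. Let $\cW$ be a finite-dimensional space of functions of moderate growth on which $\Gamma_0$ acts unipotently. We claim that every elementary $g\in\cW$ lies in $\mathcal R$. This is a case of a known principle, cf.\ Rosenlicht and Singer (1977), and we prove it by induction on $\dim\cW$.

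Choose a fixed $a\ne0$ in $\cW$ and put $v=g/a$. Then $a\in K$, and $v'\in\mathcal R$ by induction. So $v'\in K'[t_1,\ldots,t_m]$, with $K'$ algebraic over $\bC(x)$ and $t_i'\in K'$. The $t_i$ may be taken algebraically independent, since algebraically dependent primitives are linearly dependent over $\bC$ modulo $K'$ (Ostrowski 1946).

As $v$ is elementary, Liouville's theorem (Rosenlicht 1972) gives
\[
v'=v_0'+\sum c_iv_i'/v_i,\qquad v_0,v_i\in K'(t_1,\ldots,t_m),
\]
where the constants $c_i$ may be taken linearly independent over $\bQ$. A monic irreducible polynomial in the $t_i$ does not divide its derivative, which is non-zero and has a smaller leading monomial. Comparing poles of order at least two shows that $v_0$ is a polynomial. Comparing simple poles then shows that all $v_i$, $i\ge1$, lie in $K'$. Hence $v\in\mathcal R$, and the claim follows.

If $f$ were elementary and $\nu\ge2$, suitable powers $M_{k_1}^s$ and $M_{k_2}^s$ would thus act on $p_l^\circ$ merely by adding constants to finitely many primitives. They would commute on $p_l^\circ$. But $(M_{k_1}^s-1)(M_{k_2}^s-1)=0$ because $g_{k_1k_2}=0$, whereas the reversed product does not annihilate $p_l^\circ$, by (\ref{e:chain}). \hfill$\Box$

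\bigskip
For a simple complex Lie algebra $\fs$, let $m(\fs)\ge2$ be the least dimension of a non-trivial representation. The next lemma is essentially the criterion of Singer (1985) and Nguyen (2009), stated for a single solution.

\begin{lemma}\label{l:lev}
Let $g$ satisfy a linear differential equation over $\bC(x)$. Let $\cW$ be the solution space and $G$ the Galois group of its minimal equation.
\begin{itemize}
\item[(a)] If all composition factors of $\cW$ have dimension $\le d$, then $\lev g\le d$.
\item[(b)] If the simple algebra $\fs$ is a subquotient of $\Lie G$, then $\lev g\ge m(\fs)$.
\end{itemize}
\end{lemma}

\paragraph{\it Proof.}
In (a) the minimal operator is a product of operators of order $\le d$, and variation of constants applies.

In (b) we may assume $\fs\subset\Lie G$, by Levi's theorem. Suppose $g$ lies in a tower $K_0\subset\cdots\subset K_m$ with $d<m(\fs)$, and let $G_i\subset G$ be the Galois group over $K_i$. Each step is algebraic or Picard--Vessiot. So $\Lie G_{i+1}$ is an ideal of $\Lie G_i$, and the quotient is a subquotient of $\mathfrak{gl}_d$. By Levi's theorem this quotient contains no copy of $\fs$. Inductively, every $G$-conjugate of $\fs$ lies in $\Lie G_m$ and annihilates $g$. Thus $\fs$ annihilates the orbit $Gg$, which spans $\cW$. This is a contradiction. \hfill$\Box$

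\bigskip
We use two results from chapter 1 of Katz (1990). Let $\fs\subset\mathfrak{gl}_d$, $d\ge2$, be semisimple and act irreducibly.
\begin{itemize}
\item[(K1)] (Kazhdan--Margulis, Gabber, Beukers--Heckman.) If $\fs$ is normalized by an invertible $M$ with $\rank(M-1)=1$, then $\fs$ is $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ or $\mathfrak{so}_d$. The last case requires $\det M=-1$.
\item[(K2)] (Kostant, Zarhin.) If $\fs$ contains $\operatorname{diag}(1,0,\ldots,0,-1)$, then $\fs$ is $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ or $\mathfrak{so}_d$.
\end{itemize}
Recall that $m(\mathfrak{sl}_d)=m(\mathfrak{sp}_d)=d$, and that $m(\mathfrak{so}_d)=d$ for $d\ge7$. For $3\le d\le6$ the simple factors of $\mathfrak{so}_d$ have $m\ge d-2$.

\begin{lemma}\label{l:irr}
Let $\alpha\notin\bZ$, let $\cF\subset\cV$ be the space fixed by all $M_k$, and put $\cU=\cV/\cF$. Every $p_l$ generates $\cV$ under the monodromy, $\cU$ is a quotient of $\cV^\circ$, and every $M_k-1$ has rank one on $\cU$. If $G$ is the Zariski closure of the monodromy group on $\cU$, its identity component $G^0$ acts irreducibly.
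\end{lemma}

\paragraph{\it Proof.}
An invariant subspace not contained in $\cF$ contains some $u_k$. It then contains $u_n$: this follows from (\ref{e:g}) if $k\ge2$, and from $u_1\in\bC p_2$ and (\ref{e:lp}) if $k=1$. Since $\delta\ne0$, we have $g_{kn}\ne0$ for all $k<n$, so the subspace is $\cV$. The same formulas show that no $u_k$ and no $p_l$ lies in $\cF$. The kernel of $v\mapsto v^\circ$ is a proper invariant subspace, so it lies in $\cF$. This proves the first three assertions and the irreducibility of $G$.

Suppose $G^0$ is reducible, so that $n\ge3$. By Clifford's theorem $\cU$ is a sum of irreducible $G^0$-spaces of equal dimension. A summand of dimension $\ge2$ meets the fixed hyperplane of each $M_k$. It would therefore be preserved by each $M_k$, and hence by $G$. Thus the summands are lines and $G^0$ is diagonalizable.

If $n$ is odd, then $g_{nn}=0$ and $M_n$ is a non-trivial unipotent element. This is impossible, since a power of it lies in $G^0$.

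Let $n\ge4$ be even and put $\kappa=\eps^2\ne1$. Applying the hyperplane argument to the weight spaces of $G^0$, we see that either $G^0$ is scalar or its weight spaces are lines. Put $t_{jk}=g_{jk}g_{kj}=\operatorname{tr}\big((M_j-1)(M_k-1)\big)$. By (\ref{e:g}),
\[
\det M_n=-1,\qquad \det M_{n-1}=\kappa,\qquad t_{n-1,n}=n(1-\kappa).
\]

Suppose $G^0$ is scalar, so that $G$ is finite modulo scalars. The block of $(g_{kj})$ with indices $n-1,n$ has determinant $(2-n)(1-\kappa)\ne0$, so $u_{n-1},u_n$ span a plane in $\cU$. On it $M_{n-1}$ has eigenvalues $1,\kappa$, and therefore $\kappa$ is a root of unity. The product $M_nM_{n-1}$ has determinant $-\kappa$ and trace $(n-1)(1-\kappa)$ there, and this trace must be a sum of two roots of unity. All conjugates of the non-zero algebraic integer $1-\kappa$ then have modulus $\le2/3$, which is impossible.

Suppose the weight spaces are lines. Then each $M_k$ is either diagonal, or exchanges two lines, fixes the others pointwise and has determinant $-1$. Unless $M_j$ and $M_k$ exchange the same pair, $t_{jk}$ is zero or equals
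\[
\begin{cases}
(1-\det M_j)(1-\det M_k)&\text{if both are diagonal,}\\
1-\det M_j&\text{if only $M_j$ is diagonal (and symmetrically),}\\
1&\text{if neither is diagonal.}
\end{cases}
\]
The value of $t_{n-1,n}$ therefore forces $M_{n-1}$ and $M_n$ to exchange the same pair, and $\kappa=-1$. The block of $(g_{kj})$ with indices $n-2,n-1,n$ is now
\[
\begin{pmatrix}-2&-2(n-1)\eps&2n(n-1)\\ 2\eps&-2&-2n\eps\\ 1&\eps&-2\end{pmatrix}.
\]
As $t_{n-2,n}=2n(n-1)>4$, $M_{n-2}$ exchanges that pair too. So $u_{n-2},u_{n-1},u_n$ lie in a plane of $\cU$. But the determinant of the block is $-4(n-2)^2\ne0$. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{t:32}.}
The upper bound follows from theorem \ref{t:21}. Put $d=\dim\cU$. The block of $(g_{kj})$ with indices $n-1,n$ is non-singular for both parities of $n$, so $d\ge2$. Further $\cF\subset\ker(T-1)$. By (\ref{e:T}) this kernel has dimension at most $n/2$, and it is zero if $\alpha n\notin\bZ$. So $d\ge n/2-1$ always, and $d=n-1$ if $\alpha n\notin\bZ$.

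By lemma \ref{l:irr} and (K1), the semisimple part of $\Lie G$ is $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ or $\mathfrak{so}_d$. It is a subquotient of the Galois Lie algebra of every piece of $f$. Lemma \ref{l:lev} gives $\lev f\ge\max(2,d-2)$.

Let $\alpha n\notin\bZ$. For odd $n$ we have $\det M_n=1$. For even $n$ we have $2\alpha\notin\bZ$, so $\det M_{n-1}=\eps^2\ne-1$. The orthogonal case is excluded, and $\lev f\ge n-1$. \hfill$\Box$

\bigskip
We need the following standard description of the Laplace transform of modules over the Weyl algebra $\cD=\bC[h,d/dh]$; see Malgrange (1991) and chapter V of Sabbah (2007).
\begin{itemize}
\item[(M)] Let $\mathcal M$ be a simple holonomic $\cD$-module with regular singularities, including infinity. Let $\widehat{\mathcal M}$ be its Laplace transform, tensored with $\bC(r)$. If $\mathcal M$ is supported at a point, $\widehat{\mathcal M}$ has rank one. Otherwise $\mathcal M$ corresponds to an irreducible monodromy representation, with local monodromies $A_b$ at the finite points $b$. Then $\widehat{\mathcal M}$ has rank $\sum_b\rank(A_b-1)$, is irreducible or zero, and is singular at most at $0$ and $\infty$. Its formal solutions at $\infty$ have the exponential factors $e^{-br}$ with multiplicities $\rank(A_b-1)$.
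\end{itemize}

\begin{lemma}\label{l:lap}
In the second case of (M), suppose that $\rank(A_b-1)=1$ for $b=b_1,\ldots,b_d$, $d\ge2$, and that $A_b=1$ otherwise. Let $\widehat G$ be the Galois group of $\widehat{\mathcal M}$. Then $\widehat G^0$ acts irreducibly. In a suitable basis, $\Lie\widehat G$ contains $\operatorname{diag}(\phi(b_1),\ldots,\phi(b_d))$ for every $\bQ$-linear map $\phi:\bC\to\bQ$.
\end{lemma}

\paragraph{\it Proof.}
The exponential factors at $\infty$ split the solution space into $d$ lines. The group $\widehat G$ contains the exponential torus and the formal monodromy. The torus acts on the lines by distinct characters, and its Lie algebra contains the stated matrices. A $\widehat G^0$-invariant subspace is therefore a sum of these lines, each of which is preserved by the formal monodromy.

The fixed field of $\widehat G^0$ is algebraic and unramified outside $0,\infty$, so it equals $\bC(r^{1/s})$ for some $s$. Hence the formal monodromy generates $\widehat G/\widehat G^0$. Thus the subspace is $\widehat G$-invariant, and so it is zero or the whole space. \hfill$\Box$

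\paragraph{\it Proof of theorems \ref{t:41} and \ref{t:42}.}
It suffices to find the level of $L$ in (\ref{e:L}). The function $\rho$, extended by zero, is a tempered distribution whose pieces satisfy a common Fuchsian equation. An operator with polynomial coefficients that annihilates all the pieces sends $\rho$ to a distribution of finite support. It therefore annihilates $\rho$ after left multiplication by a polynomial.

Consequently $\cD\rho$ is holonomic with regular singularities. Its simple subquotients are supported at points or correspond to the composition factors of the monodromy on the span of all branches of the pieces. The $p_l$ span $\cV$, so this span is
\[
\cW=\{h^{N-3}v^\circ(c+h^{-2}):\ v\in\cV\}.
\]
The Laplace transformation is injective, and tensoring with $\bC(r)$ is exact. So the composition factors of the minimal equation of $L$ are the non-zero transforms of these subquotients.

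The local monodromy of $\cW$ at $h=0$ is $e^{2\pi iN}T^{-2}=1$, by (\ref{e:T}). At $\pm h_k$ it is conjugate to $M_k$, and there are no other finite singularities. Let $d$ be the number of points $\pm h_k$. Thus $d=2n-2$ for $c=1/n$, and $d=2n$ for $c=0$. By (M) and lemma \ref{l:lev}(a), $\lev L\le d$.

\emph{Integer $\alpha$.} The composition factors of $\cV$ are trivial or are the characters of $\sqrt{kx-1}$ with even $k$. Each factor of $\cW$ is therefore ramified at no more than two finite points, and $\lev L\le2$. If $n=2$ and $c=1/2$, none is ramified at a finite point, and $\lev L=1$.

In all other cases $h_2$ is defined. Since $M_2u_2^\circ=-u_2^\circ\ne0$, a factor ramified exactly at $\pm h_2$ occurs. By lemma \ref{l:lap} the Galois Lie algebra of its transform acts irreducibly in dimension two, so it contains $\mathfrak{sl}_2$. Hence $\lev L=2$.

\emph{Non-integer $\alpha$.} The substitution $x=c+h^{-2}$ replaces the monodromy group by a subgroup of index at most two. By lemma \ref{l:irr}, $\cU$ therefore yields an irreducible factor of $\cW$, with $\rank(A_b-1)=1$ at all $d$ points $b=\pm h_k$. Let $\fs$ be the semisimple part of the Galois Lie algebra of its transform. By lemma \ref{l:lap} it acts irreducibly in dimension $d\ge2$, whence $\lev L\ge2$. The matrices $\operatorname{diag}(\phi(\pm h_k))$ have trace zero, so they lie in $\fs$. We choose $\phi$ using the linear independence over $\bQ$ of the square roots of distinct squarefree integers.

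Let $c=0$ and $n\ge4$, so that $h_k=\sqrt k$. By Bertrand's postulate there is a prime $q$ with $n/2<q<n$. Choose $\phi(h_q)=1$ and $\phi(h_k)=0$ for $k\ne q$. Then $\fs$ contains $\operatorname{diag}(1,0,\ldots,0,-1)$, after reordering the basis.

Let $c=1/n$ and $n\ge5$, so that $h_k=k\sqrt{n/(k(n-k))}$, and take $q$ as before. This prime divides $k(n-k)$ only for $k=q$ and $k=n-q$, and then exactly once. We may therefore choose $\phi(h_q)=q$, $\phi(h_{n-q})=n-q$, and $\phi(h_k)=0$ otherwise. Thus $\fs$ contains
\[
E=qE_1+(n-q)E_2 ,
\]
where the diagonal matrices $E_1$ and $E_2$ have entries $\pm1$ at the places $\pm h_q$ and $\pm h_{n-q}$ respectively, and zeros elsewhere.

We separate $E_1$ by Gabber's torus trick (Katz 1990, chapter 1). On a matrix unit, $\operatorname{ad}E_1$ and $\operatorname{ad}E_2$ have integer eigenvalues $i,j$ with $|i|+|j|\le2$. The number $iq+j(n-q)$ determines $(i,j)$. Indeed $q$ and $n-q$ are coprime, so a non-trivial relation $i'q+j'(n-q)=0$ requires $|i'|+|j'|\ge n\ge5$. Hence $\operatorname{ad}E_1$ is a polynomial in $\operatorname{ad}E$, and $E_1$ normalizes $\fs$. All derivations of $\fs$ are inner, so Schur's lemma and $\operatorname{tr}E_1=0$ give $E_1\in\fs$.

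In both cases (K2) shows that $\fs$ is $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ or $\mathfrak{so}_d$, with $d\ge8$. So $m(\fs)=d$, and $\lev L\ge d$ by lemma \ref{l:lev}(b). \hfill$\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Aomoto, K. (1987) Jacobi polynomials associated with Selberg integrals, \emph{SIAM J. Math. Anal.} 18, 545--549.

Forrester, P.J. and Rains, E.M. (2012) A Fuchsian matrix differential equation for Selberg correlation integrals, \emph{Comm. Math. Phys.} 309, 771--792.

Gardner, A. (1952) Greenwood's ``problem of intervals'': an exact solution for $n=3$, \emph{J. Roy. Statist. Soc. B} 14, 135--139.

Greenwood, M. (1946) The statistical study of infectious diseases, \emph{J. Roy. Statist. Soc.} 109, 85--110.

Katz, N.M. (1990) \emph{Exponential Sums and Differential Equations}, Ann. of Math. Studies 124, Princeton University Press.

Khovanskii, A. (2014) \emph{Topological Galois Theory}, Springer.

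Malgrange, B. (1991) \emph{\'Equations diff\'erentielles \`a coefficients polynomiaux}, Birkh\"auser.

Moran, P.A.P. (1947) The random division of an interval, \emph{J. Roy. Statist. Soc. Suppl.} 9, 92--98.

Nguyen, K.A. (2009) On $d$-solvability for linear differential equations, \emph{J. Symbolic Comput.} 44, 421--434.

Osan, R. (2026) Closed forms all the way up: the sample variance of four observations, arXiv:2610.15174.

Osan, R., Chu, K.T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations, arXiv:2609.25333.

Ostrowski, A. (1946) Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies, \emph{Acta Math.} 78, 315--318.

van der Put, M. and Singer, M.F. (2003) \emph{Galois Theory of Linear Differential Equations}, Springer.

Rosenlicht, M. (1972) Integration in finite terms, \emph{Amer. Math. Monthly} 79, 963--972.

Rosenlicht, M. and Singer, M.F. (1977) On elementary, generalized elementary, and Liouvillian extension fields, in \emph{Contributions to Algebra}, Academic Press, 329--342.

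Royen, T. (2007a) Exact distribution of the sample variance from a gamma parent distribution, arXiv:0704.1415.

Royen, T. (2007b) On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution, arXiv:0710.5749.

Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.

Sabbah, C. (2007) \emph{Isomonodromic Deformations and Frobenius Manifolds}, Springer.

Singer, M.F. (1985) Solving homogeneous linear differential equations in terms of second order linear differential equations, \emph{Amer. J. Math.} 107, 663--696.

Vassiliev, V.A. (2002) \emph{Applied Picard--Lefschetz Theory}, American Mathematical Society.

\endgroup
\end{document}
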